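# Causal Masking Is Nearly Free on Visibly Pushdown Languages but Separates Generation from Recognition on a Context-Free One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much causal masking costs a Transformer on hierarchical languages. Our Transformers have finite precision, arbitrary token-wise maps, and weights that may depend on a length bound $N$. For every visibly pushdown language, we convert any bidirectional Transformer that decides membership, or that computes the valid next tokens of every string, into a causal Transformer without positional encoding. The depth grows from $L$ to $4L+O(1)$, the width grows by a factor polynomial in $L$ and $\log N$, and no padding is used.

No such conversion exists for all context-free languages. We give an unambiguous linear language over nine symbols that is recognized by a causal Transformer of constant depth, constant width and logarithmic precision. Yet a causal Transformer that always names one valid next token needs depth $\times$ width $\times$ precision at least $N^{\Omega(1/L^2)}$. Without the mask, constant depth and logarithmic width suffice.

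## 1 Introduction

The ability of Transformers to process nested structure is usually studied on $\texttt{Dyck}_k$, the language of balanced strings over $k$ bracket types. Hayakawa and Sato (2024) constructed causal Transformers of constant depth and $O(\log k)$ width that recognize and generate $\texttt{Dyck}_k$ without positional encoding. In their constructions the causal mask is an asset, because it reveals position and nesting depth.

They also found an asymmetry between the two tasks. $\texttt{Shuffle-Dyck}_k$ is recognized at width $O(\log k)$, but it cannot be generated at width $o(k/\log k)$. The proof counts the regions of a linear output layer, so it needs a growing vocabulary and does not constrain the attention layers.

The usual reason for studying $\texttt{Dyck}_k$ is that every context-free language has the form $h(\texttt{Dyck}_k\cap R)$, with $R$ regular and $h$ a homomorphism (Chomsky and Schützenberger, 1963). In richer languages, however, the role of a token can depend on what follows it, and the mask hides that information. This leads to two questions:

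> Does causal masking remain harmless on hierarchical languages beyond $\texttt{Dyck}_k$? Can generation be harder than recognition for a reason other than the output layer?

We answer both. The mask is nearly free on every visibly pushdown language, a class that contains each $\texttt{Dyck}_k\cap R$ and each regular tree language written with brackets. After a homomorphism it can have polynomial cost, and this cost can fall on generation alone. Table 1 compares the separations.

| Method | Task | Easy | Hard for causal Transformers |
|---|---|---|---|
| Hayakawa and Sato (2024) | $\texttt{Shuffle-Dyck}_k$, growing $k$ | Recognition at width $O(\log k)$ | Generation at width $o(k/\log k)$ with a linear head |
| Chen et al. (2024) | One composition task for each $L$ | Bidirectional, $O(\log L)$ layers | Size at most $N^{2^{-4L}}$ |
| This paper | One context-free language | Causal recognition and bidirectional generation, $O(1)$ layers | Generation at size below $N^{c/L^2}/L$ with any head |

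*Table 1: Separations. Size is width times precision, $L$ is depth, and $c>0$ is an absolute constant.*

All of our results concern the finite-precision model of Section 3.2. We make three contributions.

1. On visibly pushdown languages, we remove bidirectional attention and positional encoding from an arbitrary Transformer. At constant depth, the cost is a polylogarithmic factor in width.
2. We deduce that every first-order property of ordered trees is recognized by a causal Transformer of constant depth and polylogarithmic width, without positional encoding.
3. We separate causal recognition from causal generation on a fixed context-free language, without any complexity assumption.

## 2 Related Work

Hahn (2020), Bhattamishra et al. (2020), Yao et al. (2021), and Hayakawa and Sato (2024) studied particular bracket languages. Jerad et al. (2026) recognized all context-free languages with $O(\log N)$ looped layers and $O(N^6)$ padding tokens.

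Merrill and Sabharwal (2025) simulated bidirectional attention by causal attention, using fresh padding tokens for each layer. We borrow their idea of moving the computation rightward at each layer, but we have no padding. We replace it by background work on blocks of geometrically growing length, a technique from dynamic data structures (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981). Our block summaries use congruences of the kind studied by Alur et al. (2005).

Ewer et al. (2024) gave a conditional separation between bidirectional and causal next-token prediction. Chen et al. (2024) proved the first unconditional lower bound for multi-layer causal Transformers of bounded precision. Our lower bound follows their method of indistinguishable decompositions and uses a variant of their composition task. We modify the task and the covering step to obtain the exponent $\Omega(1/L^2)$, and we embed the tasks for all $L$ in one language that is easy to recognize.

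Lin et al. (2021) showed, under a complexity assumption, that scoring complete strings can be easier than predicting next tokens. Their separation concerns polynomial time, in which both recognition and the computation of valid next tokens are easy for context-free languages.

## 3 Preliminaries

### 3.1 Hierarchical languages

Partition an alphabet $\Sigma$ into open brackets, closed brackets and neutral symbols. A deterministic *visibly pushdown automaton* (Alur and Madhusudan, 2004) has a finite state set $Q$ and a stack. It pushes one symbol on an open bracket, pops one on a closed bracket, and leaves the stack alone on a neutral symbol. Only transitions on closed brackets see the stack. They see the popped symbol, or the fact that the stack is empty, in which case it stays empty.

**Definition 1 (Visibly pushdown labeling).** A map $f$ from $\Sigma^*$ to a finite set is a *visibly pushdown labeling* if $f(w)$ is determined by the state that some such automaton reaches on $w$. A language is *visibly pushdown* if its indicator is such a labeling.

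**Definition 2 (The language $\texttt{Match}$).** Let $\Gamma=\{\langle_1,\langle_2,0,1,?\}$. With $\gamma$ ranging over $\Gamma$ and $t$ over $\{1,2\}$, the language $\texttt{Match}$ is generated from $S$ by

$$
\begin{aligned}
S&\to \gamma\,S\,\bullet \;\mid\; \langle_t\,A\,\rangle_t,\\
A&\to 0A0\mid 1A1\mid {?}A0\mid {?}A1\mid \#\mid \langle_t\,B,\\
B&\to\gamma B\mid \#.
\end{aligned}
$$

Its strings have the form
$$u\ \langle_t\,x\ v\ \#\ y\ \rangle_t\ \bullet^{|u|}.$$
The part before $\#$ lists *rows*. A row is an open bracket followed by a maximal *pattern* over $\{0,1,?\}$. The reversal of the bit string $y$ must match the pattern $x$, with $?$ as a wildcard, and the closed bracket must have the type of that row. The bullets identify the row, so this linear grammar is unambiguous.

### 3.2 Transformer architecture

As in Sanford et al. (2023) and Chen et al. (2024), token-wise maps are arbitrary and numbers have bounded precision. Any feed-forward network, residual connection or normalization is therefore covered.

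A *$p$-bit number* is a multiple of $2^{-p}$ of absolute value at most $2^p$. The input is $w_0w_1\cdots w_n$, where $w_0=\texttt{<bos>}$ and $n\le N$. Position $i$ starts in a state determined by $(w_i,i,n)$. *Without positional encoding*, the initial state depends only on $w_i$.

An attention head has token-wise maps $q,k,v$ and a rounding parameter $\rho\in\{0,\dots,p\}$. On states $x_0,\dots,x_n$, it computes

$$
s_{ij}=\langle q(x_i),k(x_j)\rangle,\qquad
e_{ij}=\Big\lfloor 2^{\rho}\exp\big(s_{ij}-\max_{j'}s_{ij'}\big)\Big\rfloor,\qquad
o_i=\frac{\sum_j e_{ij}\,v(x_j)}{\sum_j e_{ij}}.
$$

This is softmax with rounded exponentials and exact accumulation. The indices $j,j'$ range over $0,\dots,i$ in a *causal* Transformer and over $0,\dots,n$ in a *bidirectional* one. A layer applies several heads, and then computes the new state at $i$ from $x_i$ and the head outputs.

A Transformer has *depth* $L$, *width* $d$ and *precision* $p$ if:

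- it has $L$ layers;
- each state has at most $d$ coordinates, as do the queries, keys and values of one layer taken together;
- all these coordinates are $p$-bit numbers.

We assume $N\ge4$ and $p\ge\log(dLN)$. Logarithms are binary.

### 3.3 Language recognition and generation

A Transformer *computes $f$ up to length $N$* if a fixed map sends its final state at position $n$ to $f(w_1\cdots w_n)$, for every string of length $n\le N$. Let $\operatorname{Pre}(\mathcal L)$ be the set of prefixes of strings in $\mathcal L$.

**Definition 3 (Recognition and generation).** A Transformer *recognizes* $\mathcal L$ if it computes the indicator of $\mathcal L$. It *generates* $\mathcal L$ if it computes
$$\operatorname{next}_{\mathcal L}(w)=\{a\in\Sigma: wa\in\operatorname{Pre}(\mathcal L)\}\cup\{\texttt{<eos>}:w\in\mathcal L\}.$$

In particular, a generator must return the empty set on invalid prefixes. Our lower bound will hold under a much weaker requirement.

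**Proposition 1.** *If $\mathcal L$ is visibly pushdown, then $\operatorname{next}_{\mathcal L}$ is a visibly pushdown labeling.*

*Proof.* For a stack $\sigma$, let $G(\sigma)$ be the set of states from which some continuation is accepted. A continuation from the stack $\sigma\gamma$ either never pops $\gamma$ or pops it at some first moment. Hence $\gamma$ and $G(\sigma)$ determine $G(\sigma\gamma)$. The automaton can therefore keep the pair $(\gamma,G(\sigma))$ in its state, saving the old pair on each push and restoring it on each pop. This pair, or a marker for the empty stack, determines the valid next tokens together with the original state. ∎

## 4 Theoretical Results

**Theorem 1 (Removing bidirectional attention).** *For every visibly pushdown labeling $f$ there is a constant $c$ with the following property. Suppose that a bidirectional Transformer of depth $L$, width $d$ and precision $p$, with any positional encoding, computes $f$ up to length $N$. Then so does a causal Transformer without positional encoding, of depth $4L+c$, width at most $c\,d\,(L\log N)^c$ and precision $cp$.*

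*Proof sketch.* We cut each prefix into blocks that become shorter toward its end. Every block is then followed by enough tokens to simulate a bidirectional computation on it.

These tokens call the given network twice. The first call replaces the balanced factors of the block by short equivalent words. The second does the same for runs of brackets that are matched in another block or are unmatched. The last token collects a short word with the same label as the prefix.

Each token serves all scales at once, so it need not know where the input ends. Appendix B contains the full proof.

By Proposition 1, the theorem applies to both recognition and generation. Apart from calls to the maps of the given network, the new token-wise maps only copy data, compute with indices and counts, and run the automaton on the short word.

**Corollary 1 (Equivalence).** *A visibly pushdown labeling is computed by causal Transformers without positional encoding, of constant depth and polylogarithmic width and precision, if and only if it is computed by bidirectional Transformers with such bounds.*

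Write an ordered tree with labels in $\{1,\dots,k\}$ as a $\texttt{Dyck}_k$ string, with one bracket pair for each node.

**Corollary 2 (First-order tree languages).** *Let a set of finite ordered trees be defined by a first-order sentence over the labels, the descendant order and the sibling order. Its bracket language is recognized up to length $N$ by a causal Transformer without positional encoding, of depth $O(1)$, width $(\log N)^{O(1)}$ and precision $O(\log N)$.*

The depth of the trees is unrestricted, and the sentence may refer to nodes that come later in the string. Appendix C proves both corollaries.

We next turn to a context-free language whose stack operations are not visible.

**Theorem 2 (Generation is harder than recognition).** *Up to length $N$, the following hold.*

1. *A causal Transformer without positional encoding, of depth $O(1)$, width $O(1)$ and precision $O(\log N)$, recognizes $\texttt{Match}$.*
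2. *A bidirectional Transformer of depth $O(1)$, width $O(\log N)$ and precision $O(\log N)$ generates $\texttt{Match}$.*
3. *Suppose that a causal Transformer of depth $L$, width $d$ and precision $p$, with any positional encoding and output map, returns some valid next token on every valid prefix. Then, for an absolute constant $c>0$,*
$$L\,d\,p\ \ge\ N^{c/L^2}.$$

*Proof sketch.* A recognizer uses the tokens after $\#$ to compare the rows with $y$, at most two symbols per token. By the last bullet, they have checked the selected row. A bidirectional generator lets the rows make these comparisons themselves.

A causal generator must choose the closed bracket before any bullet appears. We make the rows the leaves of a decision tree, so that exactly one token is valid. The tree follows pointers backward through $y$, into larger and larger tables. An induction over attention rounds shows that the last token cannot learn the answer.

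Appendix D proves parts 1 and 2, and Appendix E proves part 3.

At constant depth, part 3 forces $dp$ to be polynomial in $N$. With polylogarithmic width and precision, it forces
$$L=\Omega\Big(\sqrt{\log N/\log\log N}\Big).$$
It applies to any language model whose most likely token is always grammatical. The same bound holds for recognizing the context-free language $\operatorname{Pre}(\texttt{Match})$, which the network in part 2 recognizes. Thus Theorem 1 does not extend to context-free languages for either task.

## 5 Discussion

The results locate the cost of masking within the representation $h(\texttt{Dyck}_k\cap R)$. Intersection with $R$ may make a language difficult, but it does so almost equally for causal and bidirectional networks. The homomorphism can hide which positions are matched, and the two architectures can then differ polynomially.

Theorem 1 also limits lower-bound methods that exploit the mask. Suppose that constant-depth causal Transformers were shown to need superpolylogarithmic size for a regular language, or for evaluating bracketed Boolean formulas. The same would then follow for bidirectional Transformers.

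## 6 Conclusion

In our model, causal attention without positional encoding matches bidirectional attention on every visibly pushdown language, up to a constant factor in depth and a factor $(L\log N)^{O(1)}$ in width. For one linear context-free language, the mask leaves recognition at constant width but makes constant-depth generation require polynomial size.

### Limitations

The weights may depend on $N$, and the constructions use token-wise maps more general than a two-layer ReLU network. Theorem 1 assumes that the given network is correct on all strings, including invalid prefixes. The lower bound is a worst-case statement and needs finite precision. We do not claim that its exponent is optimal. We leave open whether Theorem 1 extends to deterministic context-free languages, and we do not study training.

## Appendix A: Attention Primitives

We use four standard operations. Tags and counters are integers of absolute value $N^{O(1)}$, and a tuple of boundedly many tags is encoded as one tag.

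**Selection.** Suppose that position $j$ carries a tag $\mu_j$ and position $i$ requests a tag $\lambda_i$. Three extra query and key coordinates add $-H(\lambda_i-\mu_j)^2$ to the scores of a head. Take $H=2d\,4^p+p+1$, which requires precision $O(p)$.

If a visible position has the requested tag, every position with another tag gets weight zero. The head then returns exactly its original output restricted to the selected positions. By also averaging $\mu_j$ and $\mu_j^2$, it learns the average of $(\lambda_i-\mu_j)^2$, and hence whether the tag was found.

**Fetching.** Selecting a tag held by one position copies data from that position.

**Positions and prefix sums.** A causal head with zero scores averages over the prefix. Applied to the indicator of $\texttt{<bos>}$, it returns $1/(i+1)$ (Kazemnejad et al., 2023; Hayakawa and Sato, 2024). A causal network without positional encoding can therefore compute $i$, fetch by position, and take prefix sums.

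**Interval queries.** Every interval is a disjoint union of $O(\log N)$ dyadic intervals, at most two of each length. A head can select one of them. With zero scores it obtains the average of a counter, and hence its sum. With scores equal to a large multiple of the counter, it obtains the maximum or minimum.

Thus $O(\log N)$ bidirectional heads give each position a sum, maximum or minimum over an interval of its choice. Maxima and minima can also be restricted to a requested tag.

## Appendix B: Proof of Theorem 1

### B.1 Block programs

Fix positive integers $C$ and $\tau$, and put $\Lambda=C\tau$. For an input of length $n\le N$ and for $j\ge0$, define
$$a_j=\lfloor n/2^j\rfloor,\qquad t_j=\max\{0,\ 2^j(a_j-\Lambda)\}.$$
The sequence $t_j$ is nonincreasing and reaches zero. The difference $t_j-t_{j+1}$ is a multiple of $2^j$ and is at most $(\Lambda+1)2^j$.

Cut $(t_{j+1},t_j]$ into *blocks* of length $2^j$, said to have *scale* $j$. This gives $O(\Lambda\log N)$ blocks, followed by a *tail* $(t_0,n]$ of at most $\Lambda$ symbols. If a block of scale $j$ exists, then $a_j>\Lambda$, so
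$$C2^j<N. \tag{1}$$

In a *block program*, each block of scale $j$ owns an array of $C2^j$ cells. Initially a cell knows $j$, $a_j$, its block and its index. Since $a_{j+1}=\lfloor a_j/2\rfloor$, it knows the boundaries of all earlier blocks.

The program runs for $\tau$ synchronous steps. In a step, each cell updates its content after doing any of the following:

- reading input symbols of its block;
- reading, by address, cells of its own or an earlier block;
- applying bidirectional attention heads to its own array.

The first step uses only the first operation. At the end, a *reader* that knows $n$ makes two rounds of reads from the arrays and the tail, and returns an answer.

Let $D$ bound the dimension of a cell and the total dimension of its heads, and let the precision be $O(p)$. Let $R\ge1$ bound the number of reads by one cell in a step, or by the reader in a round.

**Lemma 1.** *A causal Transformer without positional encoding simulates a block program with depth $2\tau+O(1)$, width $O(DR(C\Lambda\log N)^2)$ and precision $O(p)$.*

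*Proof.* We run the arrays of scale $j$ for every value $a$ of $a_j$ with $\Lambda<a\le N/2^j$. Their contents depend only on $a$ and on the input up to position $2^j(a-\Lambda)$.

After step $\ell$, the content of cell $c$ in each such array is stored at position
$$\pi(j,a,\ell,c)=2^j\big(a-\Lambda+(\ell-1)C\big)+c,$$
if that position exists. For fixed $j$ and $\ell$, a position serves at most $C$ consecutive values of $a$.

Give each position one *track* for each triple consisting of a scale, a residue of $a$ modulo $C$, and a block number within that scale. There are $O(C\Lambda\log N)$ tracks. At a given step and position, each track holds at most one cell. A position determines which cells it serves from its own index.

Step $\ell$ takes two layers. In the first, each cell fetches its previous content from $C2^j$ positions to the left, and the old copies are kept. For $\ell=1$, it computes its initial content instead. In the second layer, it forms its queries and carries out the step.

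A head over an array takes its keys and values from the old copies on the array's track and selects the tag $a$. It therefore returns exactly the required output. A read fetches the state of the position that holds the requested data.

It remains to check that these positions are visible. The symbols of the block lie at or before $2^j(a-\Lambda)$. An array of the same or an earlier block has scale $j'\ge j$ and parameter $a'=\lfloor a/2^{j'-j}\rfloor$. Its contents after step $\ell-1$ lie at or before
$$2^{j'}\big(a'-\Lambda+(\ell-1)C\big)\ \le\ 2^j\big(a-\Lambda+(\ell-1)C\big)\ <\ \pi(j,a,\ell,c).$$
The first inequality holds because $2^{j'}a'\le2^ja$ and $\Lambda-(\ell-1)C\ge0$.

Finally, $\pi(j,a_j,\tau,c)\le2^ja_j\le n$. Position $n$ therefore sees all the final contents that it needs, and it acts as the reader in two more layers.

The state has dimension $O(D)$ per track. Each track uses $O(R)$ fetches of a whole state, which gives the width bound. ∎

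### B.2 Short representatives

Match the brackets of a word by nesting, ignoring their types. Call the word *rising* if it has no unmatched closed bracket, *falling* if it has no unmatched open bracket, and *balanced* if both hold. We use four kinds of fragments.

| Kind | Fragment | Admissible environment | Resulting word |
|---|---|---|---|
| Balanced | balanced $u$ | any $x,y$ | $xuy$ |
| Rising | rising $u$ | any $x$, rising $y$ | $xuy$ |
| Falling | falling $u$ | falling $x$, any $y$ | $xuy$ |
| Pair | $(u,v)$ with $uv$ balanced | any $x,y$, balanced $z$ | $xuzvy$ |

Two fragments of one kind are *equivalent* if they give the same value of $f$ in every admissible environment.

**Lemma 2.** *Each kind has finitely many equivalence classes. A fixed finite set of test environments determines the class of any fragment.*

*Proof.* A balanced or rising word never reads the stack below its starting height, so it induces a map $Q\to Q$. A balanced word leaves the stack unchanged. The symbols left by a rising word are never popped by a rising suffix. In both cases, the induced map determines the class.

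A falling word that follows a falling prefix starts and ends with an empty stack. Its class is again determined by a map $Q\to Q$.

For a pair, the map induced by $uzv$ depends on $z$ only through the map induced by $z$. The class is therefore determined by a partial function from $Q^Q$ to $Q^Q$.

For the second claim, choose one separating environment for every two classes of the same kind. ∎

Fix a representative of each class. Let $c_0$ exceed the length of every representative, let $c_1$ bound the total length of every test environment, and put $C=1+c_1+2c_0$. These constants depend only on $f$.

### B.3 The program

**Calling the given network.** Suppose that disjoint intervals of an array each spell a string $\texttt{<bos>}w'$ once blank cells are deleted, and that each cell knows its interval. Interval sums give each nonblank cell its position in that string and the length of $w'$. The cell can then compute its initial state in the given network.

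We run the $L$ layers, with each head selecting the nonblank cells of its own interval. By (1), $|w'|\le N$. After $L+O(1)$ steps, each interval therefore knows $f(w')$. Running all test environments in parallel identifies the class of a fragment.

**Stage 1: balanced factors.** Call a bracket *loose* if it is unmatched within its block. Let $\delta_i$ be the number of open brackets minus the number of closed brackets among the first $i$ symbols of the block.

- A closed bracket at $i$ is loose exactly when $\delta_i<\min_{0\le h<i}\delta_h$.
- An open bracket at $i$ is loose exactly when $\delta_i=\min_{h\ge i}\delta_h$.

Interval queries find these brackets and the maximal factors that contain none of them. These factors are balanced, and all loose closed brackets precede all loose open brackets.

To a nonempty factor at positions $(\alpha,\alpha+k]$ of the block, assign the cells $(C\alpha,C(\alpha+k)]$. Cell $c$ learns $\alpha$ and $k$ from cell $\lceil c/C\rceil$. The assigned cells have room for the factor in any test environment. We call the network and replace each factor by its representative.

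The block now has the form
$$(m_1r_1)\cdots(m_gr_g)\ \ m\ \ (o_1m'_1)\cdots(o_hm'_h).$$
Here the $r_i$ are the loose closed brackets, the $o_i$ are the loose open brackets, and the other words are balanced and shorter than $c_0$. Call $m_ir_i$ a *down-item*, $o_im'_i$ an *up-item*, and $m$ the *middle*.

Each loose bracket fetches its adjacent representative and computes its rank. Cell $i$ then fetches the $i$-th down-item and the $i$-th up-item. The first cell also stores $g$, $h$ and $m$.

**Stage 2: runs of items.** At the start of a block, the stack consists of an initial segment of the loose open brackets of each earlier block, in order. The loose closed brackets of the current block pop this stack consecutively.

The down-items therefore split into consecutive runs. Each run is matched with a run of equally many up-items from one earlier block, except that the last run may be unmatched. Every cell computes these runs by reading the counts $g,h$ of its own and all earlier blocks.

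To a run of down-items with indices $(\alpha,\alpha+k]$, assign the cells $(C\alpha,C(\alpha+k)]$. A matched run forms a pair fragment together with its up-items, and an unmatched run forms a falling fragment. Write the fragment in each test environment, giving $c_0$ cells to each item and filling unused cells with blanks. This takes at most $1+c_1+2c_0k\le Ck$ cells, and each cell knows the address of the item that it must read. Call the network and store the class in the first cell of the interval.

In parallel, classify every dyadic interval of up-items of the block as a rising fragment. Intervals of one length are disjoint, so the same layout works with $O(\log N)$ separate copies of the working coordinates.

The two stages take $\tau=2L+O(1)$ steps. This number does not depend on $\Lambda$, so the choice $\Lambda=C\tau$ is not circular.

**The reader.** In its first round, the reader collects all counts, all middles and the tail. It treats each tail symbol as a further block, consisting of one item or a middle. It can now compute all runs.

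The up-items of a block that remain unmatched at time $n$ form an initial segment. The reader splits this segment into $O(\log N)$ dyadic intervals.

In its second round, it reads the stored classes of these intervals and of all runs from Stage 2. A closed bracket in the tail is matched with at most one up-item, which the reader fetches and leaves unchanged. It then replaces every classified fragment by its representative. The result is a word $w^*$ of length $(L\log N)^{O(1)}$, and the reader returns $f(w^*)$.

### B.4 Correctness and size

Stage 1 preserves $f$, since every environment is admissible for a balanced fragment.

Next, replace the pairs one at a time. The word $z$ between the two runs of a pair $(u,v)$ is balanced. Indeed, it is obtained from the word between the innermost two matched brackets by deleting a balanced prefix and a balanced suffix. The replacement therefore preserves $f$, and it exchanges the balanced factor $uzv$ for a balanced factor $u'zv'$.

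Matching does not cross. Every other pair thus lies inside $z$, encloses $uzv$, or is disjoint from it. In each case, the word between its two runs remains balanced.

After these replacements, the word is a concatenation of balanced words and falling runs, followed by a concatenation of balanced words and rising intervals. In a word of this form, all remaining fragments have admissible environments. Replacing one of them preserves the form. Hence $f(w^*)=f(w)$.

The program has $D=d(L\log N)^{O(1)}$ and $R=(L\log N)^{O(1)}$. Lemma 1 completes the proof. ∎

## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 1 gives one direction. For the other, we simulate any causal layer by two bidirectional layers of width $O(d\log N)$ and precision $O(p)$.

Position $i$ splits $[1,i]$ into dyadic intervals. In the first layer, it fetches the state at position $0$. For each original head and each interval, it also scales the query so that only maximizers receive weight, and it averages their keys. The inner product of this average with the original query is the maximum score on the interval. Position $i$ thus learns the maximum $s^*$ over $[0,i]$.

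In the second layer, one head for each original head and interval attends to that interval and to position $0$. An extra coordinate gives position $0$ the score $s^*$. Its value is $(\mathbf 0,1)$, and the other positions have values $(v(x_j),0)$. With the original rounding parameter, the output is
$$\frac{\big(\sum_j e_{ij}v(x_j),\ 2^\rho\big)}{2^\rho+\sum_j e_{ij}},$$
where the sums range over the interval and the $e_{ij}$ are the original weights. This determines both sums. Adding them over all intervals, together with the locally computed term for $j=0$, recovers the causal head. ∎

**Corollary 2.** The tree language is regular, so its bracket language is visibly pushdown (Alur and Madhusudan, 2004). By Theorem 1, it suffices to give a bidirectional recognizer.

We use the following theorem of Marx (2005). On finite ordered trees, every first-order property of a node can be built from label tests, Boolean operations and four strict until operators, one each for the directions up, down, left and right. Such an operator, applied to $(\varphi,\psi)$, holds at $v$ if some node reached from $v$ by one or more steps in that direction satisfies $\varphi$, and all nodes strictly between satisfy $\psi$. We evaluate the sentence as a property of the root.

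Interval sums give nesting depths. Interval extrema restricted to a depth find the partner of each bracket. The network can therefore check that the input encodes a tree, and it can keep the truth values for each node at both of its brackets.

For a set $X$ of nodes, let $c_X(v)$ be the number of proper ancestors of $v$ in $X$. This is a signed prefix sum over the brackets of $X$. The nearest such ancestor is the last node $u\in X$ that opens before $v$ and has $c_X(u)=c_X(v)-1$. Taking $X$ to be all nodes gives the parent, which serves as a tag for siblings.

For up, left and right, find the nearest node in that direction that satisfies $\varphi\lor\neg\psi$, and test $\varphi$ there. For down, let $X$ be the set where $\psi$ fails. The operator holds at $v$ exactly when the minimum of $c_X$ over the proper descendants satisfying $\varphi$ equals $c_X(v)+\mathbf 1[v\in X]$. These descendants are the nodes satisfying $\varphi$ between the two brackets of $v$.

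Each operator thus takes $O(1)$ interval queries. ∎

## Appendix D: Proof of Theorem 2, Parts 1 and 2

### D.1 Causal recognition

Prefix counts check that the input has the form $T\,\#\,y\,\rangle_t\,\bullet^k$, with $T\in\Gamma^*$ and $y\in\{0,1\}^*$. Assume that it does. Put $m=|T|$, and let $e=|y|+1+k$ be the number of symbols after $\#$.

Call the open brackets and $\#$ *delimiters*, and let $\nu_i$ count the delimiters up to position $i$. For $1\le h\le m$, let $\operatorname{end}(h)$ be the position just before delimiter number $\nu_h+1$. Any position after $\#$ can compute $\operatorname{end}(h)$ with two fetches.

The input belongs to $\texttt{Match}$ exactly when
$$e\le m,\qquad w_{k+1}=\langle_t,\qquad \operatorname{end}(k+1)=e, \tag{2}$$
and there is no *mismatch*. A mismatch is a pair $(a,s)$ with $k+2\le a\le e$ and $a+s=e+1$ such that $w_a$ and $y_s$ are opposite bits. The last position checks (2) directly.

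For $1\le h\le\min(e,m)$, call position $m+1+h$ *helper* $h$. It computes $h'=\operatorname{end}(h)+1-h$. If $h'\le h$, it examines the two pairs $(a,s)=(h,h')$ and $(a,s)=(h',h)$. It raises a flag if, for one of them, $\nu_a=\nu_h$ and the symbols $w_a$ and $w_{m+1+s}$ are opposite bits. Both symbols are visible, since $s\le h$.

Assume (2). Every helper $h\in(k,e]$ has $\operatorname{end}(h)=e$. If it raises a flag, then $a$ is a pattern position of the selected row, so $(a,s)$ is a mismatch. Conversely, a mismatch $(a,s)$ is detected by helper $\max(a,s)$, which lies in $(k,e]$.

The number of flags raised by these helpers is a difference of two prefix sums. We accept if the format is correct, (2) holds, and this number is zero. The construction uses a constant number of prefix sums and fetches. Its token-wise maps are fixed expressions in arithmetic operations and comparisons. ∎

### D.2 Bidirectional generation

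On a string in $\Gamma^*$, every symbol of $\Gamma$ is valid, and $\#$ is valid exactly when an open bracket has occurred. Every other valid prefix has the form $T\#y$ or $T\#y\,\rangle_t\bullet^k$. Interval queries check the format.

Each pattern position $a$ computes $s=\operatorname{end}(a)+1-a$. If $s\le|y|$, it fetches $y_s$ and raises a flag when $w_a$ is the opposite bit. Each open bracket, at position $i$ say, counts the flags in its row. If there are none, it proposes tokens as follows.

- If no closed bracket has occurred and its pattern is longer than $y$, it proposes the bits allowed by $w_{\operatorname{end}(i)-|y|}$.
- If no closed bracket has occurred and its pattern has length $|y|$, it proposes the closed bracket of its type.
- If that closed bracket has occurred and its pattern has length $|y|$, it proposes $\bullet$ when $k<i-1$ and $\texttt{<eos>}$ when $k=i-1$.

By Definition 2, the union of the proposals is $\operatorname{next}_{\texttt{Match}}(w)$. Computing it takes $O(1)$ interval queries and fetches. ∎

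## Appendix E: Proof of Theorem 2, Part 3

### E.1 Rounds

Split each layer into two *rounds*. The first computes the maximum score of each head and appends it to the state. The second computes the numerators and denominators and updates the state. There are $r=2L$ rounds.

In either round, a position combines one term from each visible position, by maximum or by addition. Each term depends only on the two states involved. For an interval of positions and a querying state, call the combination of the terms from that interval its *reply*.

Since $p\ge\log(dLN)$, every state and every reply can be described with $b=O(dp)$ bits. We take $b\ge2$.

### E.2 The hard prefixes

Let $m\ge2$ be the least power of two with $m\ge768r^3b\log m$. Then $m=(rb)^{O(1)}$. Write $[m]=\{1,\dots,m\}$ and put
$$K=m^{r+1},\qquad \kappa=\log K,\qquad I_\ell=([m]\times[K])^\ell,\qquad M_\ell=m(mK)^{\ell-1}.$$
Because $\kappa\le2r\log m$, we have
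$$m\ge384r^2b\kappa,\qquad M_{\ell+1}=mKM_\ell. \tag{3}$$

For $1\le\ell\le r+1$, a *table* $z_\ell$ is a map $I_{\ell-1}\times[m]\to[K]$. It has $M_\ell$ entries and is written with $\kappa M_\ell$ bits. A *guide* $g\in[m]^{r+1}$ is written with $\kappa$ bits. Consider the bit strings
$$y=z_{r+1}\,z_r\cdots z_1\,g.$$
Starting from the empty tuple $i_0$, define
$$i_\ell=\big(i_{\ell-1},\ g_\ell,\ z_\ell(i_{\ell-1},g_\ell)\big)\in I_\ell.$$
The *type* of $y$ is $1$ or $2$ according to the parity of the last component of $i_{r+1}$.

For each $i\in I_{r+1}$, the condition $i_{r+1}=i$ fixes the guide and one entry of each table, and it leaves all other bits free. It is therefore described by a pattern. Let $T$ have one row for each $i$, consisting of the open bracket of the corresponding type and the reversed pattern.

All patterns have length $|y|$, and each $y$ matches exactly one row. Hence $T\#y$ is a valid prefix, and its only valid next token is the closed bracket of the type of $y$.

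All these prefixes have the same length. Since $|y|\le2\kappa M_{r+1}\le|I_{r+1}|$, this length is at most
$$4|I_{r+1}|^2=(rb)^{O(r^2)}=(Ldp)^{O(L^2)}.$$
It suffices to show that, if this length is at most $N$, the network errs on one of the prefixes.

### E.3 The invariant

Say that a table $z_\ell$ *covers* $(i,\gamma,c)\in I_\ell$ if $z_\ell(i,\gamma)=c$. The *density* of a set is its probability under the uniform distribution.

**Lemma 3.** *For $0\le\ell\le r$, there are a set $\mathcal E_\ell$ of tuples $(z_{r+1},\dots,z_{\ell+1})$ and a set of suffixes*
$$\mathcal Z_\ell=Z_\ell\times\cdots\times Z_1\times[m]^{r+1}$$
*with the following properties.*

1. *For each $\sigma\in\mathcal Z_\ell$, the states at the positions of $\sigma$ after round $\ell$, on input $T\#E\sigma$, are the same for all $E\in\mathcal E_\ell$.*
2. *The density of $\mathcal E_\ell$ is at least $2^{-M_{\ell+1}/(32r)}$.*
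3. *The strings in $\mathcal Z_\ell$ have at most $K\kappa M_{\ell+1}$ distinct nonempty prefixes.*
4. *For $1\le h\le\ell$, the tables in $Z_h$ cover all but at most a fraction $1/(2r)$ of $I_h$.*

*Proof.* For $\ell=0$, take all tuples and all guides. An initial state does not depend on other tokens, and the guides have at most $K\kappa$ nonempty prefixes.

Assume the claim for $\ell-1$, and write $M=M_\ell$. For a tuple $E=(z_{r+1},\dots,z_{\ell+1})$, let
$$F_E=\{z:(E,z)\in\mathcal E_{\ell-1}\}.$$
Put $\theta=2^{-M/(16r)}$, and call $E$ *heavy* if $F_E$ has density at least $\theta$. Since $M\ge32r$, the set $\mathcal E_{\ell-1}$ has density at least $2\theta$. The heavy tuples therefore have density at least $\theta$.

*Choosing tables.* Fix a heavy $E$. We choose tables from $F_E$ greedily. The set $I_\ell$ has $MK$ elements. Suppose that more than $MK/(2r)$ of them are still uncovered.

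The number of these that a uniformly random table covers is a sum of $M$ independent indicators, with mean above $M/(2r)$. By the Chernoff bound, this number is at most $M/(4r)$ with probability at most $e^{-M/(16r)}<\theta$. Some table in $F_E$ therefore covers more than $M/(4r)$ new elements.

After at most $4rK$ choices, the uncovered fraction is at most $1/(2r)$. Repeat tables if needed, so that the list has length exactly $4rK$.

*Fixing a record.* By property 1, the states on suffixes in $\mathcal Z_{\ell-1}$ after round $\ell-1$ do not depend on the choice of an element of $\mathcal E_{\ell-1}$. By causality, two suffixes with a common prefix have the same states on that prefix. Property 3 thus shows that these states form a fixed set $X$ of size at most $K\kappa M$.

The *record* of a heavy $E$ consists of:

- its list of tables;
- for each listed table $z$, the states at the positions of $z$ after rounds $\ell-1$ and $\ell$, on inputs beginning with $T\#Ez$;
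- the reply of the positions of $\texttt{<bos>}\,T\#E$ in round $\ell$ to each state in $X$.

By causality, none of these depends on later tokens. The record takes at most
$$(4r+8rb+b)K\kappa M\le11rbK\kappa M$$
bits. Let $\mathcal E_\ell$ consist of the heavy tuples with the most common record, and let $Z_\ell$ be the set of tables in that record.

*Checking the properties.* Property 4 holds by construction. By (3), the density of $\mathcal E_\ell$ is at least
$$\theta\,2^{-11rbK\kappa M}\ \ge\ 2^{-12rb\kappa M_{\ell+1}/m}\ \ge\ 2^{-M_{\ell+1}/(32r)},$$
which is property 2. The number of nonempty prefixes is at most
$$4rK(\kappa M+K\kappa M)\le8rK^2\kappa M\le K\kappa M_{\ell+1},$$
which is property 3.

For property 1, fix $z\in Z_\ell$ and $\sigma\in\mathcal Z_{\ell-1}$, and let $E$ vary in $\mathcal E_\ell$. The record fixes the states on $z$ after rounds $\ell-1$ and $\ell$. Since $(E,z)\in\mathcal E_{\ell-1}$, the states on $\sigma$ after round $\ell-1$ are fixed as well.

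In round $\ell$, a position of $\sigma$ combines the recorded reply of $\texttt{<bos>}\,T\#E$ with terms from $z$ and $\sigma$. All of these are independent of $E$, and so is its new state. ∎

### E.4 Main proof

Apply Lemma 3 with $\ell=r$. Call $i\in I_r$ *reachable* if, for each $1\le h\le r$, its truncation to $I_h$ is covered by a table in $Z_h$. By property 4 and a union bound, at least half of $I_r$ is reachable.

For each reachable $i$ and each $\gamma\in[m]$, some suffix in $\mathcal Z_r$ has $i_r=i$ and $g_{r+1}=\gamma$. By property 1, the network's answer on this suffix is the same for all $z_{r+1}\in\mathcal E_r$. If the network is always correct, the parity of $z_{r+1}(i,\gamma)$ is therefore constant on $\mathcal E_r$.

This fixes the parities of at least $M_{r+1}/2$ entries. The density of $\mathcal E_r$ is then at most $2^{-M_{r+1}/2}$, contradicting property 2. Hence $N\le(Ldp)^{O(L^2)}$, which proves part 3.

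For the recognition of $\operatorname{Pre}(\texttt{Match})$, append $\rangle_1$ to every guide. Membership then determines the type of $y$. The base case of Lemma 3 has at most $K(\kappa+1)\le K\kappa M_1$ prefixes, and the rest of the proof is unchanged. ∎
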